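# How Much Gradient Descent Does the Heavy Ball Need? Optimal Rates for UGM with a Shortened Gradient Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** The UGM framework of Zhou, Ma and Yang obtains the classical accelerated methods for $L$-smooth, $\mu$-strongly convex functions by inserting a gradient step of length $1/L$ into the heavy-ball method. In this paper, we determine what a shorter step $s/L$ can achieve. With $\kappa=L/\mu$, the best worst-case rate over all constant tunings is
$$1-\frac{\varphi(s\kappa)-\frac32 s+o(1)}{\kappa},$$
uniformly in $s\in[0,1]$. The function $\varphi$ is explicit. It equals $8$ on $[0,24]$, then increases strictly, and satisfies $\varphi(t)=\sqrt t+\frac32+o(1)$. In particular, a gradient step shorter than $24\mu/L^2$ gives no leading-order improvement over the heavy-ball method, and the constant $24$ is sharp. The endpoints of the formula are the optimal heavy-ball rate and the triple momentum rate. The upper bound comes from a Lyapunov analysis valid at every condition number. The lower bound comes from cycles and mixtures of spirals.

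**Mathematical Subject Classifications:** 90C25, 90C60, 65K05, 93D30

## 1 Introduction

For $0<\mu<L<\infty$, write $\mathcal F_{\mu,L}$ for the class of $\mu$-strongly convex functions on $\mathbb R^n$ with $L$-Lipschitz gradient. We study first-order methods for
$$\min_{x\in\mathbb R^n} f(x),\qquad f\in\mathcal F_{\mu,L}. \tag{1}$$
The minimizer is $x^*$, the condition number is $\kappa=L/\mu$, and all rates refer to $\|x^k-x^*\|$.

The best rate of gradient descent (GD) with a constant step is $(\kappa-1)/(\kappa+1)$. Polyak's heavy-ball (HB) method [P64] accelerates on quadratics, but may fail to converge on $\mathcal F_{\mu,L}$ [LRP16]. Nesterov's method [N04] accelerates on the whole class. The triple momentum (TM) method [VFL18] has rate $1-1/\sqrt\kappa$, which is optimal when the dimension is unrestricted [DT22].

Zhou, Ma and Yang [ZMY26] trace the difference between HB and the accelerated methods to a single step. Starting from $z^0=x^0$, consider
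$$\text{UGM}_s:\qquad\left\{\begin{aligned}
y^{k+1}&=x^k-\tfrac sL\nabla f(x^k),\\
w^{k+1}&=x^k-\tfrac1\mu\nabla f(x^k),\\
z^{k+1}&=qz^k+(1-q)w^{k+1},\\
x^{k+1}&=\tfrac{\theta}{1+\theta}y^{k+1}+\tfrac1{1+\theta}z^{k+1}.
\end{aligned}\right. \tag{2}$$
The case $s=0$ is their way of writing HB. The case $s=1$ is their unified framework UGM, which contains Nesterov's method and TM. They conclude that acceleration results from stabilizing HB with a GD step.

Only these two values of $s$ occur in [ZMY26]. This suggests the question "**How long must the GD step be, and what is the best rate that a step of given length allows?**" Running TM with $L$ replaced by $L/s$ gives the rate $1-\sqrt{s/\kappa}$. This cannot be the full answer, since it is slower than GD for $s\le1/\kappa$. The closest earlier work is the following.

- **No GD step.** Goujaud, Taylor and Dieuleveut [GTD23] used cycles on regular polygons to show that no tuning of HB is faster than $1-O(1/\kappa)$. Hernanz [H26] found the sharp rate $1-(8+o(1))/\kappa$ in every dimension at least two.

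- **A GD step comparable to $1/L$.** The GD step produces the gradient correction studied in [SDJS22]. Pokutta and Stellato [PS26] determined the exact rate of Nesterov's method. Pasechnyuk-Vilensky and Takáč [PT26b] determined the coefficient of $\kappa^{-1/2}$ for two-step methods with steps of order $1/L$, and showed that acceleration requires an extrapolation of at least half a step. For fixed $s>0$, the leading term $\sqrt{s/\kappa}$ can be read off from their results.

- **Certificates and worst-case trajectories.** The frequency-domain certificate that we use appears in [LRP16, CHVL18, G22, PT26b]. Mixtures of spirals are used as lower bounds in [PT26a, PS26, PT26b], and [PT26b] adds one coordinate to start such a trajectory from rest. We borrow these ideas and prove the versions that we need.

### 1.1 Main result and contributions

Eliminating $w^k$ and $z^k$ turns (2) into
$$y^{k+1}=x^k-\tfrac sL\nabla f(x^k),\qquad x^{k+1}=x^k-\alpha\nabla f(x^k)+\beta(y^{k+1}-y^k),\qquad y^0=x^0, \tag{3}$$
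where $\alpha=\frac{(1-q)(\kappa+s\theta)}{(1+\theta)L}$ and $\beta=\frac{q\theta}{1+\theta}$; see Appendix A. We allow all real pairs $(\alpha,\beta)$, so that $s=0$ covers every tuning of HB. Define
$$\mathcal R(\alpha,\beta)=\limsup_{k\to\infty}\ \sup_{n,\ f\in\mathcal F_{\mu,L},\ x^0\ne x^*}\left(\frac{\|x^k-x^*\|}{\|x^0-x^*\|}\right)^{1/k},\qquad \rho_*(s,\kappa)=\inf_{\alpha,\beta\in\mathbb R}\mathcal R(\alpha,\beta).$$

For $0\le t\le24$ put $\ell=3$. For $t>24$ let $\ell>3$ be the unique solution of $t=\ell(\ell+1)^2/(\ell-1)$. Set
$$\varphi(t)=\frac{(\ell+1)^2}{\ell-1}=\ell+3+\frac4{\ell-1}. \tag{4}$$
Then $\varphi$ is continuous, equals $8$ on $[0,24]$, and increases strictly afterwards. Moreover, $t\le\ell\varphi(t)$, with equality for $t\ge24$, and $\varphi(t)=\sqrt t+\frac32+O(t^{-1/2})$ as $t\to\infty$.

**Theorem 1.1.** *As $\kappa\to\infty$,*
$$\sup_{0\le s\le1}\Big|\kappa\big(1-\rho_*(s,\kappa)\big)-\varphi(s\kappa)+\tfrac32s\Big|\longrightarrow0 .$$
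*The same holds if the infimum defining $\rho_*$ is restricted to (2) with $q\in(0,1)$ and $\theta>0$.*

Our contributions are as follows; see also Table 1.

(i) We locate the threshold at which the GD step starts to help. For fixed $K<8$ and large $\kappa$, the rate $1-K/\kappa$ needs no GD step. For fixed $K>8$, inverting (4) shows that the infimum of the admissible values of $s$ is
$$\frac{K\big(K-2+\sqrt{K(K-8)}\big)+o(1)}{2\kappa}.$$
Thus the required value of $s\kappa$ jumps from $0$ to $24$ at $K=8$.

(ii) In Section 3 we give a closed-form tuning equation, valid for every $s\in[0,1]$ and $\kappa>1$, under which (2) has worst-case rate exactly $q$.

(iii) In Section 4 we prove the matching lower bound for all real tunings. We also show that the optimal tuning is asymptotically unique when $s\kappa\to t\in(24,\infty)$.

| GD step $s/L$ | $1-\rho_*(s,\kappa)$ | Ref. |
|---|---|---|
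| $s=0$ | $(8+o(1))/\kappa$ | [H26] |
| $0<s\le24/\kappa$ | $(8+o(1))/\kappa$ | this work |
| $s=t/\kappa$, $t>24$ | $(\varphi(t)+o(1))/\kappa$ | this work |
| $1/\kappa\ll s\ll1$ | $\sqrt{s/\kappa}+(\frac32+o(1))/\kappa$ | this work |
| $s\in(0,1)$ fixed | $(1+o(1))\sqrt{s/\kappa}$ | follows from [PT26b] |
| $s\in(0,1)$ fixed | $\sqrt{s/\kappa}+(\frac32(1-s)+o(1))/\kappa$ | this work |
| $s=1$ | $1/\sqrt\kappa$ | [VFL18, DT22] |

*Table 1: Optimal worst-case rates for a GD step of given length.*

### 1.2 Preliminaries and notation

We normalize $x^*=0$ and $f(x^*)=0$. To each iterate we attach the triple
$$g^k=\frac{\nabla f(x^k)-\mu x^k}{L-\mu},\qquad \xi^k=x^k-g^k,\qquad \psi_k=\frac{f(x^k)-\frac\mu2\|x^k\|^2}{L-\mu}-\frac12\|g^k\|^2 .$$
Thus $x^k=\xi^k+g^k$ and $\nabla f(x^k)=\mu\xi^k+Lg^k$. The index $*$ carries the zero triple. The next lemma is a form of the interpolation theorem of [THG17].

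**Lemma 1.1.** *For $f\in\mathcal F_{\mu,L}$,*
$$\psi_i\ge\psi_j+\langle g^j,\xi^i-\xi^j\rangle\qquad\text{for all }i,j\in\{*,0,1,\dots\}. \tag{5}$$
*Conversely, if a bounded family of triples satisfies (5), then some $f\in\mathcal F_{\mu,L}$ with minimizer $0$ satisfies $\nabla f(\xi^k+g^k)=\mu\xi^k+Lg^k$ for all $k$.*

*Proof.* The function $\hat f=(f-\frac\mu2\|\cdot\|^2)/(L-\mu)$ is convex and $1$-smooth. Hence $\hat f(x^i)\ge\hat f(x^j)+\langle g^j,x^i-x^j\rangle+\frac12\|g^i-g^j\|^2$, which rearranges to (5).

Conversely, $\psi(\xi)=\sup_j\{\psi_j+\langle g^j,\xi-\xi^j\rangle\}$ is finite and convex, with $g^j\in\partial\psi(\xi^j)$. Its Moreau envelope $\hat f$ is convex and $1$-smooth, and $\nabla\hat f(\xi^j+g^j)=g^j$. Take $f=\frac\mu2\|\cdot\|^2+(L-\mu)\hat f$. ∎

To prove the uniform limit in Theorem 1.1, it suffices to treat sequences $(s,\kappa)$ with $\kappa\to\infty$ in one of two regimes:

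- **(A)** $s\kappa\to t<\infty$;
- **(B)** $s\kappa\to\infty$ and $s\to s_0$, in which case we put $\tau_0=1-s_0$.

For a constant $\varepsilon\in(-1,1)$, we test the rate $1-r$ given by
$$r=K/\kappa,\qquad K=\varphi(s\kappa)-\tfrac32s+\varepsilon. \tag{6}$$
In both regimes $r\to0$. In (A), $K\to K_0:=\varphi(t)+\varepsilon$ and $s/r\to t/K_0$. In (B), $K=\sqrt{s\kappa}+\frac32\tau_0+\varepsilon+o(1)$, so
$$K\to\infty,\qquad rK\to s_0,\qquad s/r=K-3\tau_0-2\varepsilon+o(1). \tag{7}$$

## 2 One trigonometric polynomial governs both bounds

On a quadratic of curvature $\lambda$, the characteristic polynomial of (3) is
$$\chi_\lambda(\zeta)=(\zeta-1)\big(\zeta-\beta(1-s\lambda/L)\big)+\alpha\lambda\zeta .$$
For general $f$, the steps $k\ge1$ of (3) are equivalent to
$$\chi_\mu(Z)\xi+\chi_L(Z)g=0, \tag{8}$$
where $Z$ is the forward shift on sequences.

Fix a radius $\rho=1-r\in(0,1]$ and put
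$$\tau=\frac{1-s}{1-s/\kappa}\in[0,1],\qquad b=\frac{\beta(1-s/\kappa)}\rho,\qquad d=\rho-b,\qquad S=\rho-\tau b,$$
$$M=\alpha\mu-r(1-b),\qquad N=\alpha L-r(1-\tau b).$$
Comparing coefficients gives
$$\chi_\mu(\zeta)=(\zeta-\rho)(\zeta-b)+M\zeta,\qquad \chi_L(\zeta)=(\zeta-\rho)(\zeta-\tau b)+N\zeta. \tag{9}$$
For $\zeta=\rho e^{\mathrm i\omega}$, define
$$A=-\rho^{-2}\chi_\mu(\zeta)\overline{\chi_L(\zeta)},\qquad \Phi=\operatorname{Re}\big[(\zeta-1)A\big],$$
$$X=1-\cos\omega,\qquad U=2\rho X-M,\qquad Y=N-2\tau bX,\qquad D=|1-\zeta|^2=r^2+2\rho X .$$

**Lemma 2.1.** *With $\eta=1-e^{-\mathrm i\omega}=X+\mathrm i\sin\omega$, we have*
$$A=(U-d\eta)(Y-S\eta), \tag{10}$$
$$\Phi=(1+\rho)X(SU+dY)-(r+\rho X)UY-2dSX(X-r). \tag{11}$$
*If $M=0$, then*
$$\rho\Phi=X\Big[(\rho+b)SD-(\rho\alpha L-\tau bD)\big(\rho D-(1+\rho)(\rho^2-b)\big)\Big]. \tag{12}$$

*Proof.* By (9), $-\chi_\mu(\zeta)/\zeta=U-d\eta$ and $\overline{\chi_L(\zeta)/\zeta}=Y-S\eta$. This gives (10). The real parts of $1-\zeta$, $(1-\zeta)\eta$ and $(1-\zeta)\eta^2$ are $r+\rho X$, $(1+\rho)X$ and $2X(X-r)$, respectively. This gives (11). The reduction to (12) is in Appendix A. ∎

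We also record an expansion used in both bounds. We have $S=\rho(1-\tau)+\tau d$ and $1-\tau=s(1+O(1/\kappa))$. With $r$ as in (6), $s/K\to0$ in both regimes, so
$$S/r=s/r-s+\tau d/r+o(1). \tag{13}$$
In regime (B), if $d/r\to1$, then (7) gives
$$S/r=K-2\tau_0-s_0-2\varepsilon+o(1). \tag{14}$$

**Remark 2.1 (The role of $\Phi$).** Up to a positive factor, $\Phi$ is the lag-one symbol of [PT26b]. In Section 3 we make $\Phi/X$ a perfect square and obtain the rate $\rho$. In Section 4 we turn negative values of $\Phi$ into trajectories that decay no faster than $\rho^k$.

## 3 Upper bound via a Lyapunov function

### 3.1 A tuning rule for every $s$ and $\kappa$

> **Tuning rule.** Choose $q\in(0,1)$ and $b\in(0,q^2]$ such that
> $$q\sqrt{\kappa(1-q)(1-b)}=\sqrt{B_1}+\sqrt{B_2}, \tag{15}$$
> where $B_1=(q+b)(q-\tau b)$ and $B_2=\tau b(1+q)(q^2-b)$. Run (2) with $\theta=b/(1-s/\kappa-b)$.

For $s=1$ and $b=q^2$, the rule gives $q=1-1/\sqrt\kappa$ and the recurrence of TM.

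Equation (15) implies
$$\kappa(1-q)(1-b)\ge(1+b/q)(1-\tau b/q)>(1-b)(1-\tau q).$$
Since $\kappa-\tau=(\kappa-1)/(1-s/\kappa)$, the resulting inequality $\kappa(1-q)>1-\tau q$ means that $q<1-s/\kappa$. Hence $\theta>0$.

In this section we use the notation of Section 2 with $\rho=q$. The two meanings of $b$ agree, and
$$\alpha\mu=r(1-b),\qquad M=0,\qquad N=\frac{r(\kappa-1)}{1+\theta},\qquad N-(1-\tau)d=(1-b)(\kappa r-1+\tau q)>0. \tag{16}$$
Put $c_1=\sqrt{\tau b}$ and $c_2=\sqrt{\alpha L(1+q)(q^2-b)}$. The bracket in (12) equals
$$qc_1^2D^2-(q^2\alpha L+B_2-B_1)D+qc_2^2 .$$
By (15), $\sqrt{B_1}=q\sqrt{\alpha L}-\sqrt{B_2}$, so $q^2\alpha L+B_2-B_1=2qc_1c_2$. Therefore
$$\Phi=X(c_1D-c_2)^2. \tag{17}$$

Let $p^k=z^{k+1}/(1+\theta)$ and $m^k=p^k-d\xi^k$. Since $w^{k+1}=-(\kappa-1)g^k$ and $y^{k+1}=(1-s/\kappa)(\xi^k+\tau g^k)$, the scheme (2) gives
$$\begin{aligned}
\xi^{k+1}&=b\xi^k+\tau bg^k+p^k-g^{k+1},\\
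p^{k+1}&=qp^k-Ng^{k+1},\\
m^{k+1}&=bm^k-d\tau bg^k-(N-d)g^{k+1}.
\end{aligned} \tag{18}$$

**Lemma 3.1 (Inductive relation).** *Let $W_k=\psi_k+\frac r{2dN}\|p^k\|^2$. For all $k\ge0$,*
$$W_{k+1}-q^2W_k\le\Sigma_k:=\Big\langle g^{k+1},\ \frac{q^2-b}d\,m^k+\tau bg^k-\Big(1-\frac{rN}{2d}\Big)g^{k+1}\Big\rangle .$$

*Proof.* Add (5) for the pairs $(k,k+1)$ and $(*,k+1)$ with weights $q^2$ and $1-q^2$. This yields
$$\psi_{k+1}-q^2\psi_k\le\langle g^{k+1},\xi^{k+1}-q^2\xi^k\rangle .$$
By (18) and $d-qr=q^2-b$,
$$\langle g^{k+1},\xi^{k+1}-q^2\xi^k\rangle+\frac r{2dN}\big(\|p^{k+1}\|^2-q^2\|p^k\|^2\big)=\Sigma_k. \tag{19}$$
The claim follows. ∎

The next proof is an elementary instance of the Kalman–Yakubovich–Popov argument.

**Lemma 3.2.** *There is a positive semidefinite quadratic form $V$ in two variables, depending only on $(s,\kappa,q,b)$ and summed over coordinates, such that*
$$\Sigma_k\le q^2V(g^k,m^k)-V(g^{k+1},m^{k+1}).$$

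*Proof.* It suffices to treat one coordinate. Introduce $v_0,v_1,v_2$ by
$$g^k=bv_0-v_1,\qquad m^k=d\tau bv_0+(N-d)v_1,\qquad g^{k+1}=bv_1-v_2 .$$
The first two equations have determinant $b(N-(1-\tau)d)$, which is nonzero by (16). By (18), $m^{k+1}=d\tau bv_1+(N-d)v_2$. Thus the same linear map sends $(v_0,v_1)$ to $(g^k,m^k)$ and $(v_1,v_2)$ to $(g^{k+1},m^{k+1})$. We construct $V$ in the variables $v_j$.

Regard $\Sigma_k$ as a quadratic form $\Sigma(v_0,v_1,v_2)$, and extend it to a Hermitian form. For $|\zeta|=q$ and $\zeta\ne q$, the vector $(1,\zeta,\zeta^2)$ corresponds at $k=0$ to the complex solution
$$(\xi^k,g^k,p^k)=\frac{\zeta^k}{\zeta-q}\big(\chi_L(\zeta),\,-\chi_\mu(\zeta),\,N\zeta(\zeta-b)\big)$$
of (18). Here $|p^1|=q|p^0|$ and $|\zeta-q|^2=2q^2X$. Hence (19) and (17) give
$$\Sigma(1,\zeta,\zeta^2)=-\frac{q^2\Phi}{2X}=-\frac{q^2}2(c_1D-c_2)^2 .$$

Since $\zeta^2-(1+q^2)\zeta+q^2=-\zeta D$, the Hermitian extension of the symmetric form
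$$\sum_{i,j=0}^2C_{ij}v_iv_j:=\Sigma+\tfrac12\Big(c_1\big(v_2-(1+q^2)v_1+q^2v_0\big)+c_2v_1\Big)^2$$
vanishes at all these vectors. The coefficients of $1$, $\cos\omega$ and $\cos2\omega$ give
$$C_{00}+q^2C_{11}+q^4C_{22}=0,\qquad C_{01}+q^2C_{12}=0,\qquad C_{02}=0 .$$
Consequently this form equals $q^2V(v_0,v_1)-V(v_1,v_2)$, where
$$V(v_0,v_1)=q^{-2}\big(C_{00}v_0^2+2C_{01}v_0v_1\big)-C_{22}v_1^2 .$$
This proves the inequality.

For positivity, extend any pair $(v_0,v_1)$ by $v_{j+1}=bv_j$ for $j\ge1$. Then $\Sigma$ vanishes on all consecutive triples, so $V(v_0,v_1)\ge q^{-2j}V(v_j,v_{j+1})$. The right-hand side tends to $0$ because $b<q$. ∎

**Theorem 3.1.** *Under the tuning rule, the Lyapunov function $G_k=W_k+V(g^k,m^k)$ satisfies $0\le G_{k+1}\le q^2G_k$. Moreover, $\|x^k-x^*\|\le Cq^k\|x^0-x^*\|$ with $C=C(s,\kappa,q,b)$, and the worst-case rate equals $q$.*

*Proof.* Inequality (5) for $(k,*)$ gives $\psi_k\ge0$, so the first claim follows from Lemmas 3.1 and 3.2.

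Since $\|g^0\|\le\|x^0\|$ and $\psi_0\le\frac12\|x^0\|^2$, we have $G_0=O(\|x^0\|^2)$. Hence $\|p^k\|=O(q^k\|x^0\|)$. The second line of (18) gives the same bound for $g^k$. The first line then gives it for $\xi^k$, because $b<q$.

Finally, for $f(x)=\frac\mu2x^2$ and $x^0=1$, we have $z^k=q^k$ and $x^k\ge q^k/(1+\theta)$. ∎

### 3.2 Optimizing the free parameter

**Theorem 3.2.** *For every $\varepsilon_0\in(0,1)$, all sufficiently large $\kappa$ and all $s\in[0,1]$, equation (15) has a solution with*
$$\kappa(1-q)\ge\varphi(s\kappa)-\tfrac32s-\varepsilon_0 .$$

*Proof.* We work along a sequence in regime (A) or (B). Set $q=1-r$ and $b=q^2-\sigma r$, where $\sigma\ge0$ is chosen below and does not depend on $r$. Then $d=r(q+\sigma)$ and $1-b=r(1+q+\sigma)$. Equation (15) reads
$$\kappa r=\Gamma(r):=\frac Sr\cdot\frac{q+b}{q^2(1+q+\sigma)}\cdot\Big(1+\sqrt{B_2/B_1}\Big)^2. \tag{20}$$
We show that, for $r$ in (6) with $\varepsilon=\pm\varepsilon_0$, the difference $K-\Gamma$ eventually has the sign of $\varepsilon$. In each case $b\to1$ uniformly between these two values of $r$. The intermediate value theorem then gives the required solution.

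(i) *Regime (A), $t\le24$.* Take $\sigma=\sqrt\kappa$. By (13), $S/r\sim\sigma$ and $B_2/B_1\to1$. Hence $\Gamma\to8=\varphi(t)$.

(ii) *Regime (A), $t>24$.* Take $\sigma=4/(\ell-3)$. By (13),
$$\Gamma\to\frac{2\big(\sqrt{t/K_0+1+\sigma}+\sqrt\sigma\big)^2}{2+\sigma}.$$
This expression decreases in $K_0$. It equals $\varphi(t)$ at $K_0=\varphi(t)$, because
$$\ell+1+\sigma=\frac{(\ell-1)^2}{\ell-3},\qquad 2+\sigma=\frac{2(\ell-1)}{\ell-3}.$$

(iii) *Regime (B).* Take $\sigma=4(1-s)/\sqrt{s\kappa}$. Then $\sigma K\to4\tau_0$ and $d/r\to1$. The first factor in (20) is given by (14). The second is $1+(s_0-2\tau_0+o(1))/K$. Since $K^2B_2/B_1\to4\tau_0^2$, the third is $1+(4\tau_0+o(1))/K$. Their product is $\Gamma=K-2\varepsilon+o(1)$. ∎

## 4 Lower bound for all tunings

### 4.1 Restrictions imposed by quadratics

**Lemma 4.1.** *Suppose $\mathcal R(\alpha,\beta)<\frac{\kappa-1}{\kappa+1}$. Then $\beta\ne0$ and $\alpha\ne(1-\beta)s/L$. For every $\lambda\in[\mu,L]$, both roots of $\chi_\lambda$ have modulus at most $\mathcal R(\alpha,\beta)$. In particular $\alpha>0$, and at every radius $\rho>\mathcal R(\alpha,\beta)$,*
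$$M>0,\qquad |b|<\rho,\qquad N<2(\rho+\tau b). \tag{21}$$

*Proof.* If $\beta=0$, then (3) is GD. If $\alpha=(1-\beta)s/L$, then $x^{k+1}-y^{k+1}=\beta(x^k-y^k)=0$, and (3) is again GD. The hypothesis excludes both cases. Hence
$$\chi_\lambda(\beta)=\beta\lambda\big(\alpha-(1-\beta)s/L\big)\ne0 .$$

Let $\zeta_1,\zeta_2$ be the roots of $\chi_\lambda$, in either order. On $f(x)=\frac\lambda2x^2$ with $x^0=1$, we have $x^1=\zeta_1+\zeta_2-\beta$. Thus $x^{k+1}-\zeta_2x^k=\zeta_1^k(\zeta_1-\beta)$, and $|\zeta_1|\le\mathcal R(\alpha,\beta)$.

The remaining claims are the inequalities $\chi_\mu(1)>0$, $\chi_\mu(\rho)>0$, $|\chi_\mu(0)|<\rho^2$ and $\chi_L(-\rho)>0$. ∎

### 4.2 Slowly decaying trajectories

For a radius $\rho\in(0,1]$ and a finite nonnegative measure $\nu$ on the frequencies $\omega\in[0,\pi]$, put
$$F(j)=\rho^j\operatorname{Re}\int Ae^{\mathrm ij\omega}\,d\nu .$$
We call $\rho$ *realizable* if there are a finitely supported $\nu$ and a number $0\le\gamma<F(0)$ such that
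$$F(j)-\gamma\rho^{2j}\le F(0)-\gamma\qquad\text{for all }j\in\mathbb Z. \tag{22}$$

**Lemma 4.2.** *Suppose $\mathcal R(\alpha,\beta)<\frac{\kappa-1}{\kappa+1}$ and $\beta>0$. If $\rho$ is realizable, then there are $f\in\mathcal F_{\mu,L}$, $x^0$ and $c>0$ such that the iterates of (3) satisfy $\|x^k-x^*\|\ge c\rho^k$ for all $k\ge1$.*

*Proof.* View $L^2(\nu;\mathbb C)$ as a finite-dimensional real Euclidean space. Set
$$\xi^k=\rho^{-1}\chi_L(\zeta)\zeta^k,\qquad g^k=-\rho^{-1}\chi_\mu(\zeta)\zeta^k,\qquad \psi_k=(F(0)-\gamma)\rho^{2k}.$$
These triples are bounded and satisfy (8). Also $\langle g^j,\xi^i\rangle=\rho^{2i}F(j-i)$. Thus (22) gives (5) for $i,j\ge0$, and $0\le\gamma<F(0)$ gives (5) when one index is $*$.

It remains to arrange the initialization. The first step of (3) is
$$x^1=x^0-(\alpha+\beta s/L)\nabla f(x^0),\qquad y^1=x^0-(s/L)\nabla f(x^0).$$
The two step lengths differ by Lemma 4.1. We may therefore redefine $(\xi^0,g^0)$ so that this step produces the given pair $(x^1,y^1)$. Now (3) holds for all $k\ge0$. The inequalities (5) involving the index $0$ may fail, but only by a bounded amount.

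We repair them with one more coordinate. Let $Q_k(\lambda)$ be the iterates of (3) on $\frac\lambda2x^2$ from $x^0=1$. Since $\alpha+\beta s/L>0$, the polynomial $Q_k$ has degree $k$. Hence some $\lambda\in(\mu,L)$ has $Q_k(\lambda)\ne1$ for all $k\ge1$. Lemma 4.1 gives $Q_k(\lambda)\to0$, so $\inf_{k\ge1}|Q_k(\lambda)-1|>0$.

With $Q_*=0$, the triples of this scalar trajectory satisfy (5) with slack
$$\frac{(\lambda-\mu)(L-\lambda)}{2(L-\mu)^2}\,(Q_i-Q_j)^2 .$$
Append a large multiple of it as a new coordinate. Slacks add, so all inequalities (5) now hold, and Lemma 1.1 supplies $f$. Finally, $\|x^k\|\ge\|g^k\|\ge c\rho^k$ for $k\ge1$, where $c>0$ because $F(0)>0$. ∎

The next lemma needs only a very small margin in the sign of $\Phi$. This is what allows the error $o(1/\kappa)$ in Theorem 1.1.

**Lemma 4.3.** *Consider a sequence of instances $(s,\kappa,\alpha,\beta,\rho)$ and numbers $E$ with $0<r\le E\to0$. Fix $0<c_-<c_+$. Suppose that*
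$$\operatorname{Re}A>0\quad\text{and}\quad 2r^3\operatorname{Re}A\le-\Phi\le D\operatorname{Re}A\qquad\text{whenever }X/E\in[c_-,c_+]. \tag{23}$$
*Then $\rho$ is realizable for infinitely many of the instances.*

*Proof.* By (10), $\operatorname{Re}A$ and $\operatorname{Im}A/\sin\omega$ are polynomials of degree at most two in $X/E$. By definition,
$$-\Phi=(r+\rho X)\operatorname{Re}A+\rho\sin\omega\operatorname{Im}A. \tag{24}$$
Together with (23), this gives $|\operatorname{Im}A/\sin\omega|\le C\operatorname{Re}A$ on the band $X/E\in[c_-,c_+]$. After division by the maximum of $\operatorname{Re}A$ on the band, both polynomials therefore have bounded coefficients. Pass to a subsequence along which these converge.

Put $u=\omega/\sqrt{2E}$. On compact sets, $X/E\to u^2$ and $\sin\omega\to0$, together with all derivatives in $u$. The normalized $A$ thus converges in the same sense to a nonzero real polynomial, which is nonnegative for $u^2\in[c_-,c_+]$.

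Fix a smooth function $h\ge0$, not identically zero, with compact support in $(\sqrt{c_-},\sqrt{c_+})$. Let $\nu$ be the multiple of $h(u)\,du$ for which $F(0)=1$. For real $j$, write
$$T=\sqrt{2E}\,j,\qquad F(j)=\rho^jH(T),\qquad H(T)=\operatorname{Re}\int Ae^{\mathrm iTu}\,d\nu .$$
Then $H$ converges uniformly, with two derivatives, to the cosine transform $H_\infty$ of a probability density. In particular $H_\infty''(0)<0$, and $H_\infty(T)<1$ for $T\ne0$. Three integrations by parts give $|H(T)|\le C|T|^{-3}$, uniformly along the sequence.

Take $\gamma=r^2$ and $J(j)=F(j)-\gamma\rho^{2j}$, so that $J(0)\to1$. Since $r/\sqrt E\le\sqrt r\to0$, the function $J$, viewed as a function of $T$, converges to $H_\infty$ in $C^2$ on compact sets. Fix a small $T_0>0$ and a large $T_1$. Far enough along the sequence, $J(j)\le J(0)$ holds for the integers $j$ in each of four ranges.

(i) *$|T|\le T_0$.* Here $J$ is concave, so it suffices to check $j=\pm1$. By (23),
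$$J(0)-J(1)=-\int\Phi\,d\nu-\gamma(1-\rho^2)\ge2r^3-2r^3=0 .$$
Since $\rho^2(1-\zeta^{-1})=D-(1-\zeta)$, we also have
$$J(0)-J(-1)\ge\rho^{-2}\int(D\operatorname{Re}A+\Phi)\,d\nu\ge0 .$$

(ii) *$T_0\le|T|\le T_1$.* The maximum of $H_\infty$ on this set is less than $1$.

(iii) *$|T|\ge T_1$ and $j\ge-1/r$.* Here $\rho^j\le4$, so $J(j)\le4CT_1^{-3}\le\frac12$.

(iv) *$j<-1/r$.* Here $|T|\ge r^{-1/2}$. Maximizing over the value of $\rho^j$ gives $J(j)\le H(T)^2/(4\gamma)\le C^2r/4$.

This proves (22). It remains to make the support finite. Fix one such instance. Since $|F(j)|\le\rho^j\int|A|\,d\nu$ and $0<\gamma<1$, there is a $j_0$ such that (22) holds for $|j|>j_0$ for every measure with the same values of $F(0)$ and $\int|A|\,d\nu$. By Carathéodory's theorem, a finitely supported measure reproduces $\int|A|\,d\nu$ and all $F(j)$ with $|j|\le j_0$. ∎

### 4.3 No tuning is faster

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$, all sufficiently large $\kappa$, all $s\in[0,1]$ and all real $\alpha,\beta$,*
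$$\mathcal R(\alpha,\beta)\ge1-\frac{\varphi(s\kappa)-\frac32s+\varepsilon}\kappa .$$

*Proof.* Otherwise there is a sequence of tunings, in regime (A) or (B), with $\mathcal R(\alpha,\beta)<\rho=1-r$ and $r$ as in (6). Since $K>6$, Lemma 4.1 applies. Put
$$E=\frac{\alpha\mu}r=r+d+\frac Mr,\qquad a_1=\frac rE,\qquad a_2=\frac M{rE}.$$
By (21), the numbers $a_1$, $a_2$ and $d/E=1-a_1-a_2$ are positive, and $KE=\alpha L$ is bounded. Pass to a subsequence along which $E$, $a_1$ and $a_2$ converge.

**Case 1: $E\to E_0>0$.** Then $K$ is bounded, so we are in regime (A) and $\tau\to1$. We have $d\to d_0\in[0,E_0]$ and $\alpha L\to\alpha_0=K_0E_0>8d_0$. The last inequality in (21) gives $\alpha_0\le4-2d_0$, so $d_0<2/5$. Thus $\beta\to1-d_0>0$. Also $\beta<\rho^2/(1-1/\kappa)<1$.

Now evaluate the quantities of Section 2 at radius $1$. For fixed $\omega$, (11) gives
$$\Phi\to2X\big[2(1-d_0)X^2+d_0^2X-\alpha_0(X-d_0)\big].$$
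By Lemma B.1, this limit is negative at $\omega=2\pi/P$ for some integer $P\ge4$. At radius $1$, (10) gives
$$\operatorname{Im}A=-\sin\omega\,\big[\alpha(L-\mu)(1-\beta)+2b(1-\tau)X\big]\le0 .$$
By (24), we eventually have $0\le-\operatorname{Im}A<\tan(\omega/2)\operatorname{Re}A$, that is, $|\arg A|<\pi/P$.

The point mass at $\omega$ therefore satisfies (22) at radius $1$ with $\gamma=0$. This is a polygonal cycle, as in [GTD23]. Lemma 4.2 produces a trajectory that does not converge to $x^*$, a contradiction.

**Reduction when $E\to0$.** Now $d\to0$ and $b\to1$, so $\beta>0$. Return to the radius $\rho=1-r$, and take $X=cE$ with $c\in[\frac12,3]$. Then
$$U/E=2\rho c-ra_2,\qquad Y/E=K-a_1(r+S)-2\tau bc. \tag{25}$$
In (A), $S\to0$ and $Y/E\to K_0-2c>2$. In (B), $Y/E=K+O(1)$. By (13), $S/E=O(K)$ in both regimes. Thus $d/U$ and $S/Y$ are bounded. Since $\eta\to0$, (10) gives $A/(UY)\to1$, uniformly in $c$.

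By (11),
$$\Lambda(c):=\frac\Phi{XUY}=(1+\rho)\Big(\frac SY+\frac dU\Big)-\frac{a_1}c-\rho-2(X-r)\frac dU\frac SY. \tag{26}$$
It suffices to find a constant $\delta>0$ and a fixed nondegenerate interval of values of $c$ on which, along a subsequence,
$$-2+\delta\le\Lambda(c)\le-\delta r. \tag{27}$$
Indeed, $-\Phi/\operatorname{Re}A=-X\Lambda\,(1+o(1))$, while $X\ge r/2$ and $D\ge2\rho X$. So (27) eventually implies (23). Lemmas 4.3 and 4.2 then contradict $\mathcal R(\alpha,\beta)<\rho$.

**Case 2: $E\to0$ in regime (A).** By (13), (25) and (26),
$$\Lambda(c)=\frac{2(1-a_1-a_2+a_1t/K_0)}{K_0-2c}+\frac{1-2a_1-a_2}c-1+o(1). \tag{28}$$
Let $c_0=\frac{\ell+1}{\ell-1}\in(1,2]$, so that $K_0-2c_0=\ell+1+\varepsilon$. Since $t/K_0\le\ell$ and $a_2\ge0$, the main term of (28) at $c_0$ is at most
$$2\big(1+(\ell-1)a_1\big)\Big(\frac1{\ell+1+\varepsilon}-\frac1{\ell+1}\Big).$$
This is negative and bounded away from zero. Also, (26) gives $\Lambda(c)\ge-1/c-1-o(1)$. Hence (27) holds on a neighborhood of $c_0$.

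**Case 3: regime (B).** Here $S/Y=a_1+o(1)$ by (7), (13) and (25). Hence $\Lambda=\Lambda_0+o(1)$, where
$$\Lambda_0(c)=(2a_1-1)\Big(1-\frac1c\Big)-\frac{a_2}c=\Big(2-\frac1c\Big)a_1+\frac{1-a_1-a_2}c-1\ge-1 .$$
The left inequality in (27) follows. If the limit of $(a_1,a_2)$ is not $(\frac12,0)$, then the limit of $\Lambda_0$ is negative on some interval near $c=1$, and (27) holds there.

Suppose finally that $(a_1,a_2)\to(\frac12,0)$. Then $d/r\to1$, $X/r\to2c$ and $S\to s_0$. By (25),
$$Y/E=K-\tfrac12s_0-2\tau_0c+o(1).$$
Using (14) and $rK\to s_0$, we obtain the following expansions. Each holds up to $o(1/K)$, uniformly in $c$:
$$(1+\rho)\frac SY=2a_1+\frac{2\tau_0(c-1)-s_0-2\varepsilon}K,\qquad (1+\rho)\frac dU=\frac{1-a_1-a_2}c+\frac{s_0}{4cK},$$
$$\rho=1-\frac{s_0}K,\qquad 2(X-r)\frac dU\frac SY=\frac{(2c-1)s_0}{4cK}.$$
Substitution into (26) gives
$$\Lambda(c)=\Lambda_0(c)+\frac1K\Big[(c-1)\Big(2\tau_0-\frac{s_0}{2c}\Big)-2\varepsilon+o(1)\Big].$$

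Along a subsequence, either $a_1\le\frac12$ throughout or $a_1\ge\frac12$ throughout. In the first case $\Lambda_0\le0$ for $c\ge1$, and in the second $\Lambda_0\le0$ for $c\le1$. On a short interval on that side of $1$, we eventually have $\Lambda\le-\varepsilon/K\le-\varepsilon r/2$. This proves (27). ∎

Theorems 3.1, 3.2 and 4.1 together prove Theorem 1.1.

**Remark 4.1.** Each contradiction above comes from one function and one starting point, independent of $k$. Theorem 1.1 therefore remains true if the supremum and the upper limit in the definition of $\mathcal R$ are interchanged.

### 4.4 The optimal tuning above the threshold

**Theorem 4.2.** *Let $\kappa\to\infty$ and $s\kappa\to t\in(24,\infty)$. Suppose that a sequence of tunings satisfies $\kappa(1-\mathcal R(\alpha,\beta))\to\varphi(t)$. Then*
$$\kappa(1-\beta)\to\frac{3\ell-5}{\ell-3}\,\varphi(t),\qquad \kappa L\alpha\to\frac{2(\ell-1)}{\ell-3}\,\varphi(t)^2 .$$

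*Proof.* Repeat the preceding proof with $\rho=\mathcal R(\alpha,\beta)+\kappa^{-2}$, so that $K=\kappa r\to K_0=\varphi(t)>8$. Consider any subsequence along which $E$, $a_1$ and $a_2$ converge. Case 1 shows that $E\to0$.

The limit of (28) must be nonnegative near $c_0$, since otherwise (27) would hold on some interval. Its value at $c_0$ is $-\lim a_2$. Thus $a_2\to0$, and the derivative of the limit vanishes at $c_0$. For $\bar a=\lim a_1$, this means
$$4\big(1+(\ell-1)\bar a\big)=(1-2\bar a)(\ell-1)^2,\qquad\text{so}\qquad \bar a=\frac{\ell-3}{2(\ell-1)}.$$
The claims follow from $\alpha L=Kr/a_1$ and $1-\beta=r(1+1/a_1+o(1))$. ∎

**Remark 4.2 (Why there is a threshold).** For the tuning in case (ii) of Theorem 3.2, the product $(1-q)\theta$ tends to $\frac{\ell-3}{2(\ell-1)}$. For large $t$ this is close to the TM value $\frac12$. It decreases to $0$ as $t\downarrow24$, and both limits in Theorem 4.2 become infinite. In case (i), the friction $1-\beta$ is much larger than $s$, so the GD step no longer affects the leading term.

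## 5 Concluding remarks

We have quantified the description in [ZMY26] of accelerated methods as HB combined with a GD step. With constant parameters, the order $\sqrt\kappa$ of the iteration complexity requires the step to be a constant fraction of $1/L$. Running TM with the overestimate $L/s$ is optimal to leading order exactly when $s\kappa\to\infty$, and retuning then gains a further $(\frac32(1-s)+o(1))/\kappa$. Steps shorter than $24\mu/L^2$ give no leading-order gain over HB.

Three questions are not addressed here.

(i) Our spiral mixtures use a dimension that depends on $\kappa$. The function $\varphi$ and the threshold $24$ may be different in a fixed dimension.

(ii) For $s>1$ we have $\tau<0$, and the factorization (17) is unavailable. The term of order $1/\kappa$ then requires a different argument.

(iii) Our lower bound concerns constant parameters. It does not cover adaptive choices of $\theta_k$ such as UGM-II and UGM-III of [ZMY26].

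## Appendix A. Two algebraic reformulations

**Derivation of (3).** With $y^0=x^0$, we have $z^k=(1+\theta)x^k-\theta y^k$ for all $k\ge0$. Substitution into the third line of (2) gives
$$(1+\theta)x^{k+1}=q(1+\theta)x^k+q\theta(y^{k+1}-y^k)+(1-q)(\theta y^{k+1}+w^{k+1}).$$
Since $\theta y^{k+1}+w^{k+1}=(1+\theta)x^k-\frac{\kappa+s\theta}L\nabla f(x^k)$, this is (3).

**Derivation of (12).** Put $\Delta=(1+\rho)(\rho^2-b)$. If $M=0$, then $U=2\rho X$. Collecting the terms in $S$ and $Y$ in (11) gives
$$\Phi=X\Big[2S\big((\rho^2+b)X+dr\big)-Y(\rho D-\Delta)\Big].$$
From $2\rho X=D-r^2$ we obtain
$$2\rho\big((\rho^2+b)X+dr\big)=(\rho^2+b)D+r\Delta,\qquad \rho Y=\rho\alpha L-rS-\tau bD .$$
Substitute both expressions. The terms $rS\Delta$ cancel, and $\rho^2+b+r\rho=\rho+b$. This gives (12).

## Appendix B. Choice of the period

**Lemma B.1.** *Let $0\le d_0<2/5$ and $\alpha_0>8d_0$. For some integer $P\ge4$, the number $X=X_P:=1-\cos(2\pi/P)$ satisfies*
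$$2(1-d_0)X^2+d_0^2X<\alpha_0(X-d_0).$$

*Proof.* If $d_0=0$, every large $P$ works. Otherwise let $P$ be the largest integer with $X_P\ge2d_0$. Since $X_4=1$, we have $P\ge4$.

Because $X_P=2\sin^2(\pi/P)$ and $(\sin u)/u$ decreases on $(0,\pi/4]$,
$$X_P\ge16/P^2,\qquad X_P/X_{P+1}\le(1+1/P)^2 .$$
Thus $c=X/d_0$ satisfies $0\le c-2\le4/P+2/P^2\le9/(2P)$. It follows that
$$2(c-2)^2\le\frac{81}{2P^2}<3X\le(2c-1)X .$$
Multiplying by $d_0^2$ and rearranging gives $2(1-d_0)X^2+d_0^2X<8d_0(X-d_0)$. Since $X>d_0$ and $\alpha_0>8d_0$, the claim follows. ∎
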